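# Per-Example Gradient Regularization Selects Features by Information, Not Amplitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-example gradient regularization (PEGR) is known to suppress high-dimensional Gaussian noise in two-layer convolutional networks. We show that it obeys a distribution-free selection rule. The signal patches may be accompanied by $P$ orthogonal background patches of any law, with any amplitude and any dependence on the label. In the standard signal model, PEGR learns the signal and discards the background whenever the background carries less information about the label. This threshold is sharp. An information gap $\gamma$ requires $\tilde O(P/\gamma^2)$ samples, regardless of dimension and signal-to-noise ratio.

For convolutional networks of any depth, trained with arbitrary mini-batches, we prove the rule for the phase in which the first layer grows from a small initialization. Every regularization strength works once the network is wide enough. For two-layer networks we follow training to arbitrarily small loss, with the regularizer always on. Finally, PEGR can be fooled by backgrounds built from locally decodable codes. Hence the dependence on $P$ cannot be polylogarithmic, and reducing it to $P^{1-c}$ would give new lower bounds for such codes.

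## 1 Introduction

Gradient regularization adds a squared gradient norm to the training loss (Barrett and Dherin, 2021). Its per-example version, PEGR, penalizes the gradient of each example separately and appears in the implicit bias of stochastic gradient descent (Smith et al., 2021). Meng, Cao and Zou (2023) proved that PEGR lets a two-layer convolutional neural network (CNN) learn a signal at noise levels where gradient descent fails. They attributed this to variance control: a shared pattern produces consistent gradients, and noise does not.

Their theorem tests this explanation in one special case. The noise is Gaussian, independent of the label, and nearly orthogonal across examples. The regularizer is tuned to the noise level and later switched off. If variance control is the mechanism, none of these assumptions should be needed. In particular, PEGR should also reject a *shortcut*, a strong pattern that recurs across examples and agrees with the label most of the time. Standard training can prefer such a pattern to a weaker, more predictive one (Hermann et al., 2024).

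We determine what variance control achieves against an arbitrary background. Our contributions are as follows.

1. We prove a sharp selection rule (Theorem 3.2). It compares the signal with the information that the background carries about the label, and amplitudes do not enter. The background need not have finite moments. The resulting classifier stays correct when the background distribution changes at test time, although training uses no group labels.
2. The rule holds for the first phase of training in deep CNNs and with mini-batches, the two extensions proposed by Meng et al. (2023). Random upper layers remove the need to tune the regularizer. For two-layer networks, the rule persists until the loss is arbitrarily small (Theorem 3.5).
3. We connect the sample complexity of PEGR to locally decodable codes (Theorem 3.6). This limits how far our linear dependence on the number of patches can be improved.

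From Meng et al. (2023) we retain the orthogonality of signal and background, the squared ReLU in the first layer, and a small initialization and step size. How small these must be depends on the scale of the data. The sample size does not.

Section 2 gives the setting, Section 3 the results, and Section 4 the main ideas. Section 5 concludes, and the appendices contain the proofs.

### 1.1 Additional related work

**Sharpness aware minimization.** Sharpness-aware minimization (SAM) benefits from computing its perturbations on small batches (Foret et al., 2021; Andriushchenko and Flammarion, 2022). Luo et al. (2025) trace this to a variance term in a diffusion approximation. Chen et al. (2023) prove that SAM prevents noise memorization in two-layer ReLU CNNs, for label-independent Gaussian noise in dimension $\tilde\Omega(n^2)$. Springer et al. (2024) and Nguyen et al. (2024) show that SAM learns different features more evenly than standard training.

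**Signal-noise models and shortcuts.** Our model extends that of Cao et al. (2022). Xiang and Chakraborty (2026) analyze unregularized training with general orthogonal noise, assuming its aggregate effect is small relative to the signal. LaBonte and Muthukumar (2026) prove that SGD prioritizes a shortcut in an XOR model. Puli et al. (2023) remove shortcuts using losses that favor uniform margins, with theory for linear models that have a perfect stable feature. Their mechanism is related to ours, since PEGR rewards a filter for responding uniformly across a class. To our knowledge, no earlier guarantee for gradient regularization or SAM covers arbitrary label-dependent backgrounds.

**Techniques.** That neurons decouple near a small initialization and ascend a correlation function is due to Maennel et al. (2018); see Kumar and Haupt (2024) for two-homogeneous networks. Our treatment of nonsmoothness follows the approach of Davis et al. (2020). The concentration argument is related to offset Rademacher complexity (Liang et al., 2015), all-layer margins (Wei and Ma, 2020), and Moreau envelopes of losses (Zhou et al., 2022). Briët et al. (2017) earlier linked failures of uniform convergence to locally decodable codes.

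### 1.2 Notation

We write $\sigma(z)=\max\{z,0\}^2$ and $\ell(z)=\log(1+e^{-z})$. Norms are Euclidean or Frobenius, and $\hat w=w/\|w\|$. The projection of $w$ onto a subspace $V$ is $w^V=\Pi_Vw$. For a collection of filters, $W^V$ is defined filter by filter. The constant $C_0$ is absolute and sufficiently large.

## 2 Problem Setting

**Definition 2.1 (Data model).** Fix a subspace $U\subset\mathbb R^d$. A data point consists of a label $y\in\{\pm1\}$, a tuple $\zeta$ of signal patches in $U$, and a tuple $\xi=(\xi_1,\dots,\xi_P)$ of background patches in $U^\perp$. The input $x=(x_p)_p$ lists all patches in any order. Their joint law with the label is arbitrary.

The signal is *planted with flip rate* $\beta\in[0,1/2)$ if $U=\mathrm{span}(\mu)$ and $\zeta$ is the single patch $y^*\mu$, where $y^*$ is a uniform sign and $\mathbb P(y\ne y^*\mid y^*)=\beta$.

Meng et al. (2023) treat a planted signal with $\beta=0$ and one independent Gaussian background patch.

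We measure the information in a random object $z$ by
$$
\mathcal I(z)=\max_{j=\pm1}\ \mathbb E\,\sigma\big(j\,\mathbb E[y\mid z]\big).
$$
This is the largest reduction in squared error for predicting $y$ by a function of $z$ that has a fixed sign. Rescaling $z$ does not change it. A planted signal has $\mathcal I(\zeta)=(1-2\beta)^2/2$. For uniform labels, independent noise has $\mathcal I(\xi)=0$, and in general
$$
\mathcal I(\xi)\le \tfrac12\,\mathbb E\big|\mathbb E[y\mid\xi]\big|=\tfrac12-\mathrm{err}(\xi), \tag{2.1}
$$
where $\mathrm{err}(\xi)$ is the Bayes error of predicting $y$ from $\xi$.

**CNNs of any depth.** The first layer has filters $W=(w_1,\dots,w_m)$. All remaining layers form a map $H$ with parameters $\theta$:
$$
f(W,\theta;x)=H(\theta,A),\qquad A_{rp}=\sigma(\langle w_r,x_p\rangle).
$$
Let $\theta_0$ be the initial value of $\theta$. We assume that $H$ is $C^2$, that $H(\theta,0)=0$, and that
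$$
c_r=\frac{\partial H}{\partial A_{rp}}(\theta_0,0)
$$
does not depend on the position $p$. This holds for any stack of bias-free circular convolutions with tanh, GELU or SiLU activations, followed by average pooling and a linear output.

The *two-layer network* is the case $f=\sum_{r,p}c_rA_{rp}$ with fixed $c_r$. The network of Meng et al. (2023) is of this form, with weights $\pm c$. Let $K\le m$ be the number of distinct values among the $c_r$.

**Training.** Given $n$ independent examples and $\lambda>0$, the PEGR loss of example $i$ is
$$
\tilde\ell_i=\ell\big(y_if(x_i)\big)+\frac\lambda2\,\big\|\nabla_{(W,\theta)}\,\ell\big(y_if(x_i)\big)\big\|^2 .
$$
Each epoch partitions the sample into batches in an arbitrary way. For each batch $\mathcal B$, it updates all parameters by
$$
(W,\theta)\leftarrow(W,\theta)-\frac\eta n\sum_{i\in\mathcal B}\nabla\tilde\ell_i .
$$
Gradients follow the chain rule with $\sigma''(0)=0$. The subscript $t$ counts epochs. We start from $W_0=\sigma_0\bar W$, where $\bar W$ and $\theta_0$ are fixed independently of the sample. For a radius $R>0$, the *first phase* ends at
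$$
T=\min\{t:\|W_t\|\ge R\}.
$$

## 3 Main Results

For a tuple of patches $z$, let
$$
g_z(w)=\sum_p\sigma(\langle w,z_p\rangle),\qquad h_z(w)=\tfrac12\nabla g_z(w),
$$
so that $g_z(w)=\langle w,h_z(w)\rangle$. Define the *score*
$$
s_u(w;z,y)=2uy\,g_z(w)-u^2\|h_z(w)\|^2 ,
$$
and put $u_r=2\lambda c_r$. Filter $r$ is *$\gamma$-good* if $\bar w_r^U\neq0$ and
$$
\mathbb E\,s_{u_r}\big(\bar w_r^U/\|\bar w_r^U\|;\zeta,y\big)\ \ge\ \mathcal I(\xi)+\gamma .
$$

For a planted signal, call $j_r=\mathrm{sign}\langle\bar w_r,\mu\rangle$ the *sign* of filter $r$, and set $v_r=j_ru_r\|\mu\|^2$. The expected score is then
$$
\tfrac12\big(2v_r(1-2\beta)-v_r^2\big)=\mathcal I(\zeta)-\tfrac12\big(v_r-(1-2\beta)\big)^2. \tag{3.1}
$$

**Condition 3.1.** Let $\gamma,\delta\in(0,1)$. Suppose that

1. some filter $r$ is $\gamma$-good and satisfies $|u_r|\,\|\zeta\|^2\le B$ almost surely;
2. $n\ge C_0\,\gamma^{-2}\big(P+\log K+(1+B)^4\log(4/\delta)\big)$.

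For a planted signal, (3.1) shows that every good filter satisfies the bound with $B=2$, and we use this value. The background enters the condition only through $P$ and $\mathcal I(\xi)$.

**Theorem 3.2.** *Under Condition 3.1, with probability at least $1-\delta$ there exist $R_0,\eta_0,C>0$ such that the following holds for all $R\le R_0$, all $\eta\le\eta_0$, all sufficiently small $\sigma_0$, and all choices of batches.*

1. *The background is discarded. The time $T$ is finite, and*
$$
\|W_t^{U^\perp}\|\le Ce^{-\gamma\eta t/(8\lambda)}\|W_t\|\quad(t\le T),\qquad \|W_T^{U^\perp}\|\le\sigma_0^{\gamma/3}.
$$
2. *Suppose that the signal is planted and that there is a $\gamma$-good filter of each sign. Then*
$$
\mathrm{sign}\,f(W_T,\theta_T;x)=y^*
$$
*for every input with signal $y^*\mu$ and any background of norm at most $\sigma_0^{-\gamma/4}$. Thus the test error tends to $\beta$ as $\sigma_0\to0$, under every test distribution of the background.*

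The radius $R$ does not shrink with $\sigma_0$. No classifier has error below $\beta$ under all background distributions.

**Remark 3.3 (Width replaces tuning).** In the CNNs described in Section 2, let the first two layers have i.i.d. centered Gaussian weights. Given the higher layers, the $c_r$ are i.i.d. $N(0,\sigma_c^2)$, and we assume $\sigma_c>0$.

Consider a planted signal with $\mathcal I(\zeta)\ge\mathcal I(\xi)+2\gamma$. By (3.1), a filter is good whenever $|v_r-(1-2\beta)|\le\sqrt{2\gamma}$. This has positive probability for every $\lambda>0$. If $b=2\lambda\sigma_c\|\mu\|^2\ge1$, then
$$
m\ge C_0\,b\,\gamma^{-1/2}\log(2/\delta)
$$
gives good filters of both signs with probability at least $1-\delta$.

For a general bounded signal, maximizing the expected score over $u$ and $w$ gives the scale-free quantity
$$
\sup_{\|w\|=1}\frac{\big(\mathbb E[y\,g_\zeta(w)]\big)^2}{\mathbb E\|h_\zeta(w)\|^2}.
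$$
If this exceeds $\mathcal I(\xi)+\gamma$, wide networks again contain good filters for every $\lambda>0$.

**Remark 3.4 (The threshold is sharp).** Let the background be a second planted patch with a smaller flip rate, so that $\mathcal I(\xi)>\mathcal I(\zeta)$. Theorem 3.2 with the roles exchanged shows that a wide network discards $\mu$. Between two planted features, the more informative one wins at every ratio of amplitudes.

For $\beta=0$, inequality (2.1) shows that PEGR succeeds against every background that does not by itself determine the label. It needs $\tilde O(P/\mathrm{err}(\xi)^2)$ samples.

The upper layers move little during the first phase. For two-layer networks we can follow training beyond it.

**Theorem 3.5.** *Consider the two-layer network and a planted signal with $\beta=0$. Let $\Delta=\frac12-\mathcal I(\xi)>0$. Suppose that some filter of each sign has $|v_r-1|\le\sqrt\Delta/100$, and that*
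$$
n\ge C_0\Delta^{-2}\big(P+\log(4K/\delta)\big).
$$
*With probability at least $1-\delta$ there is $\eta_0>0$ with the following property. For every $\varepsilon\in(0,1)$, every $\eta\le\eta_0$ and all sufficiently small $\sigma_0$, there is an epoch $t\le9\lambda\eta^{-1}\log(1/\sigma_0)$ at which*

1. *$\|W_t^{U^\perp}\|\le\sigma_0^{\Delta/3}$;*
2. *$\ell(yf(W_t;x))\le\varepsilon$ for every input with signal $y\mu$ and any background of norm at most $\sigma_0^{-\Delta/4}$. In particular, the training loss is at most $\varepsilon$.*

In the model of Meng et al. (2023), $O(\log(1/\delta))$ samples therefore suffice. This holds in every dimension and for every noise distribution, with one value of $\lambda$.

We next examine the factor $P$. A *$(q,\alpha)$-code* is a map $\mathsf E:\{\pm1\}^k\to\{\pm1\}^N$ together with families $\mathcal M_1,\dots,\mathcal M_k$. Each $\mathcal M_l$ consists of $\lceil\alpha N\rceil$ disjoint $q$-subsets of $[N]$, and
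$$
\prod_{a\in J}\mathsf E(b)_a=b_l\qquad\text{for all } b\in\{\pm1\}^k \text{ and } J\in\mathcal M_l .
$$
Up to padding with constant coordinates, this is the usual normal form of a binary linear $q$-query locally decodable code (Katz and Trevisan, 2000).

**Theorem 3.6.** *For every odd $q\ge3$ and $\alpha\in(0,1)$ there are $\beta<1/2$, $\gamma>0$ and $n_0$ with the following property. Every $(q,\alpha)$-code yields a distribution with a planted signal of flip rate $\beta$ and a label-independent background of $P\le2^{q-1}N$ patches on which PEGR fails for $n_0\le n\le k/10$.*

*Precisely, take a sufficiently wide two-layer network with Gaussian $\bar W$ and $c_r=\pm1/(2\lambda)$, half of each sign. With probability at least $1/2$ there are $\gamma$-good filters of both signs, and yet $\|W_T^U\|\le\sigma_0^{\gamma/3}$ for small $R$, $\eta$ and $\sigma_0$.*

Efremenko (2012) constructed such codes with $q=3$, constant $\alpha$, and $\log N=k^{o(1)}$. Thus $P$ cannot be replaced by any power of $\log P$ in Condition 3.1.

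Replacing $P$ by $C(\gamma)P^{1-c}$, for an absolute $c>0$, would imply $k=O(N^{1-c})$ for every constant $q$. The best bounds we know of have the form $k=\tilde O(N^{1-2/q})$, whose exponent tends to one (see Janzer and Manohar, 2025).

## 4 Overview of Proof Technique

### 4.1 Why does PEGR ignore amplitude?

For $V\in\{U,U^\perp\}$, let $z_i^V$ be the signal or background tuple of example $i$, respectively. Define the empirical score
$$
S_r^V(w)=\frac1n\sum_{i=1}^n s_{u_r}(w;z_i^V,y_i),
$$
and measure time by $\tau_t=\eta t/(4\lambda)$. While the filters are small, the $2m$ components $w_r^V$ evolve almost independently. Lemma A.2 makes precise that
$$
\frac{d}{d\tau}\log\|w_r^V\|\approx S_r^V(\hat w_r^V).
$$
For unit $w$, completing the square gives
$$
s_u(w;z,y)=1-\|yw-u\,h_z(w)\|^2. \tag{4.1}
$$
No component grows at a rate above $1$, however strong its patches are. Fast growth requires the label-signed gradients $y_ih_{z_i}(w)$ to agree across examples. Rescaling a feature has the same effect as changing $u$, and a wide network contains a range of values of $u$.

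### 4.2 A distribution-free bound on the background

In the population, $\mathbb E s_u(w;\xi,y)\le\mathcal I(\xi)$ for every unit $w$. The difficulty is to prove this on the sample, uniformly in $w$. The score is unbounded below, its Lipschitz constant grows with the amplitude, and the dimension is arbitrary. We dominate it by a bounded Lipschitz function with the same population bound.

**Lemma 4.1.** *For every tuple $z$ there is a function $\psi_z$ from the unit sphere to $[0,1]$, jointly measurable in $z$ and $w$, such that*

1. *$s_1(w;z,y)\le 2y\,\psi_z(w)-\psi_z(w)^2$ for both $y=\pm1$;*
2. *$|\psi_z(w)-\psi_z(w')|\le9\,\|\Pi_{\mathrm{span}(z)}(w-w')\|$.*

The function $\psi_z$ is a truncated Moreau envelope of $g_z$, taken along the tangent space of the sphere. The gradient penalty pays for replacing $g_z$ by this envelope.

**Proposition 4.2.** *For every law of $(\xi,y)$ and every fixed $u$, with probability at least $1-\delta$,*
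$$
\sup_{\|w\|=1}\frac1n\sum_{i=1}^ns_u(w;\xi^{(i)},y_i)\le\mathcal I(\xi)+102\sqrt{\frac Pn}+3\sqrt{\frac{\log(1/\delta)}n},
$$
*where $\xi^{(i)}$ is the background of example $i$.*

### 4.3 A two-stage analysis

**Stage 1.** For each nonzero component, let $a_r^V$ be the score of its initial direction. Let $\bar a_r^V\le1$ be the maximum of $S_r^V$ on the unit sphere of $V$. A component may rotate during training, but we show that its score can never fall by much. This gives the following deterministic statement.

**Proposition 4.3.** *Suppose that $a^*=\max_{r,V}a_r^V>0$, and let $0<\iota\le a^*/4$. There are $R_0,\eta_0,C>0$ such that the following holds for $R\le R_0$, $\eta\le\eta_0$ and $\|W_0\|<R$. The time $T$ is finite, $\|W_T\|\le2R$, and for $t\le T$,*
$$
e^{(a_r^V-\iota)\tau_t}\le\frac{\|w_{r,t}^V\|}{\|w_{r,0}^V\|}\le e^{(\bar a_r^V+\iota)\tau_t},\qquad\|\theta_t-\theta_0\|\le C\|W_t\|^2. \tag{4.2}
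$$
*Zero components remain zero. If $\dim V=1$, each component in $V$ keeps its direction, and $\bar a_r^V$ may be replaced by $a_r^V$.*

Together with Proposition 4.2, this yields Theorem 3.2.

**Stage 2.** Once one class has been fitted, the loss derivatives are unbalanced and Proposition 4.2 no longer controls the background. In the two-layer network, however, a variant of (4.1) still bounds every growth rate by an absolute constant. The signal finishes fitting both classes before the background can recover.

### 4.4 Implications for gradient descent and full gradient regularization

Full gradient regularization minimizes $L_S+\frac\lambda2\|\nabla L_S\|^2$, where $L_S$ is the average logistic loss. Near initialization it sees only the mean correlation of a feature with the label. A rare, strong shortcut can therefore imitate a reliable signal.

**Proposition 4.4.** *Take the two-layer network with weights $\pm c$ and a planted signal with $\beta=0$. Let the background be one patch, equal to $y\nu$ with probability $\rho\in(0,1)$ and to $0$ otherwise, so that $\mathcal I(\xi)=\rho/2$. Assume $c_r\langle\bar w_r,\nu\rangle>0$ for some $r$. Run gradient descent with full gradient regularization of any strength $\lambda\ge0$ other than $1/(c\|\mu\|^2)$.*

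*Then $\|\nu\|$ can be chosen so that, with probability tending to one as $n\to\infty$, the signal is discarded: for small $R$ and $\eta$, $\|W_T^U\|\to0$ as $\sigma_0\to0$.*

At the excluded value of $\lambda$, the choice $\rho\|\nu\|^2=\|\mu\|^2$ gives the two features equal population growth rates.

## 5 Conclusion and Future Work

PEGR caps the growth rate of every feature at a level set by its information about the label, and a planted signal attains its cap. This turns variance control into a sharp, distribution-free guarantee against both noise and shortcuts.

Three questions remain open. For deep networks we analyze only the first phase, and later phases require control of the upper layers. Our argument uses exact orthogonality and the squared ReLU, and we do not know the right statement without them. The true dependence on $P$ lies between superpolylogarithmic and linear.

## A Calculation of the gradient

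In the analysis of the dynamics, constants may depend on the sample, $H$, $\theta_0$, $\bar W$ and $\lambda$. They do not depend on $\sigma_0$, $\eta$, the batches, or the parameter $\varrho$ below.

Fix $r$ and $V$, and abbreviate $u=u_r$, $S=S_r^V$ and $s_i(w)=s_u(w;z_i^V,y_i)$. Let $Z_i(w)$ be the sum of $zz^\top$ over the patches $z$ of $z_i^V$ with $\langle w,z\rangle>0$, and set
$$
M_i(w)=2uy_iZ_i(w)-u^2Z_i(w)^2 .
$$
Then $h_{z_i^V}(w)=Z_i(w)w$ and $s_i(w)=w^\top M_i(w)w$. Since $h_z$ is Lipschitz, $s_i$ is locally Lipschitz. It is also positively homogeneous of degree two.

Call $(W,\theta)$ *$\varrho$-small* if $\|\theta-\theta_0\|+\|W\|^2\le\varrho$.

**Lemma A.1.** *At a $\varrho$-small point with $\varrho\le1$, writing $w=w_r^V$,*
$$
-\Pi_V\nabla_{w_r}\tilde\ell_i=\frac1{4\lambda}M_i(w)w+O(\varrho\|w\|),\qquad\nabla_\theta\tilde\ell_i=O(\|W\|^2).
$$

*Proof.* Drop the index $i$ from the data. Put
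$$
G(\theta,A)=\ell(yH(\theta,A)),\qquad D_{rp}=\frac{\partial G}{\partial A_{rp}},\qquad b_r=\sum_pD_{rp}\sigma'_{rp}x_p,
$$
where $\sigma'_{rp}=\sigma'(\langle w_r,x_p\rangle)$ and $\sigma''_{rp}$ is defined likewise. Then
$$
\tilde\ell=G+\frac\lambda2\|\nabla_\theta G\|^2+\frac\lambda2\sum_r\|b_r\|^2 .
$$
Since $A=O(\|W\|^2)$ and $G(\theta,0)=\log2$, we have
$$
D_{rp}=-yc_r/2+O(\varrho),\qquad \nabla_\theta G=O(\|W\|^2),\qquad b_r=O(\|W\|).
$$
The derivative of $b_r$ in $\theta$ is also $O(\|W\|)$. These estimates give the bound on $\nabla_\theta\tilde\ell$.

Differentiating in $w_r$ gives
$$
\nabla_{w_r}\tilde\ell=\sum_p\Big[\tilde D_{rp}\sigma'_{rp}+\lambda D_{rp}\sigma''_{rp}\langle b_r,x_p\rangle\Big]x_p,
$$
where
$$
\tilde D_{rp}=D_{rp}+\lambda\langle\nabla_\theta G,\nabla_\theta D_{rp}\rangle+\lambda\sum_{r',p'}\frac{\partial D_{r'p'}}{\partial A_{rp}}\sigma'_{r'p'}\langle b_{r'},x_{p'}\rangle=-\frac{yc_r}2+O(\varrho).
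$$
Projection onto $V$ keeps only the patches in $V$. For such a patch, orthogonality shows that $\sigma'_{rp}$ and every nonzero term of $\langle b_r,x_p\rangle$ are $O(\|w\|)$. Replacing $D_{rp}$ and $\tilde D_{rp}$ by $-yc_r/2$ therefore costs $O(\varrho\|w\|)$. What remains is
$$
-yc_rZ_iw+\lambda c_r^2Z_i^2w=-\frac{M_iw}{4\lambda}.\qquad\blacksquare
$$

**Lemma A.2.** *Let $\varrho\le1/2$ and let $\eta$ be small. An epoch starting at a $\varrho$-small point maps $w=w_r^V$ to*
$$
w^+=w+\frac\eta{4\lambda}\cdot\frac1n\sum_iM_i(w^{(i)})\,w+O\big(\eta(\varrho+\eta)\|w\|\big), \tag{A.1}
$$
*where $\|w^{(i)}-w\|=O(\eta\|w\|)$. If $w\ne0$, then*
$$
\log\frac{\|w^+\|}{\|w\|}=\frac\eta{4\lambda}\big(S(\hat w)+O(\varrho+\eta)\big). \tag{A.2}
$$

*Proof.* By Lemma A.1, a batch $\mathcal B$ changes each component by a fraction $O(\eta|\mathcal B|/n)$ of its norm. It changes $\theta$ by $O(\eta\varrho|\mathcal B|/n)$. By induction over batches, all iterates of the epoch are $2\varrho$-small, and the component stays within $O(\eta\|w\|)$ of $w$.

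Let $w^{(i)}$ be its value when example $i$ is used. Summing Lemma A.1 over the epoch gives (A.1). Moreover,
$$
w^\top M_i(w^{(i)})w=s_i(w^{(i)})+O(\eta\|w\|^2)=s_i(w)+O(\eta\|w\|^2).
$$
Expanding $\|w^+\|^2$ now gives (A.2). ∎

## B Concentration inequalities

*Proof of Lemma 4.1.* Write $g=g_z$ and $h=h_z$. For unit $w$ define
$$
\phi(w)=\min_{e\perp w}\big\{g(w+e)+2\|e\|^2\big\},\qquad\psi=\min\{\phi,1\}.
$$

For the first claim, we have $0\le\psi\le\phi\le g\le\|h\|$ at $w$. This settles the case $y=-1$. For $y=1$, (4.1) settles the case $\psi=1$, so assume $\psi=\phi$. Decompose $h=gw+h^\perp$ with $h^\perp\perp w$. Since $g$ is convex with gradient $2h$,
$$
\phi\ge\min_{e\perp w}\big\{g+2\langle h^\perp,e\rangle+2\|e\|^2\big\}=g-\tfrac12\|h^\perp\|^2 .
$$
Hence
$$
(2g-g^2)-(2\phi-\phi^2)=(g-\phi)(2-g-\phi)\le2(g-\phi)\le\|h^\perp\|^2 .
$$
This is the claim, because $\|h\|^2=g^2+\|h^\perp\|^2$.

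For the second claim, consider the ordinary Moreau envelope
$$
E(w)=\min_v\big\{g(v)+2\|v-w\|^2\big\}.
$$
It depends only on $\Pi_{\mathrm{span}(z)}w$. Its gradient is $4(w-v^*)$, where $v^*$ is the minimizer. Since $2\|w-v^*\|^2\le E(w)\le2\|w\|^2$, it is $4$-Lipschitz on the unit ball.

Let $\|w\|=1$. A vector $v$ with $\langle v,w\rangle>0$ has the form $a(w+e)$ with $a>0$ and $e\perp w$. Its cost is
$$
a^2\big(g(w+e)+2\|e\|^2\big)+2(1-a)^2 .
$$
Minimizing over $e$ and $a$ gives $2\phi/(2+\phi)<2$, whereas every other $v$ costs at least $2$. Thus $E=2\phi/(2+\phi)$, and
$$
\psi=\min\Big\{1,\frac{2E}{2-E}\Big\}.
$$
This is a $\frac94$-Lipschitz function of $E\in[0,2)$, which proves the claim. ∎

We use the following inequality of Maurer (2016). If real functions $F_i$ and vector-valued functions $\Phi_i$ satisfy $|F_i(w)-F_i(w')|\le\|\Phi_i(w)-\Phi_i(w')\|$ on a countable set, then
$$
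\mathbb E\sup_w\sum_i\epsilon_iF_i(w)\le\sqrt2\ \mathbb E\sup_w\sum_{i,l}\epsilon_{il}\,\Phi_i(w)_l .
$$
Here $\epsilon_i$ and $\epsilon_{il}$ are independent uniform signs. By continuity the inequality also applies on the sphere.

*Proof of Proposition 4.2.* The case $u=0$ is trivial. Otherwise, replace $\xi$ by $\sqrt{|u|}\,\xi$ and $y$ by $\mathrm{sign}(u)\,y$. This preserves $\mathcal I(\xi)$ and reduces the claim to $u=1$.

By Lemma 4.1, it suffices to bound the average of
$$
F_i(w)=2y_i\psi_{\xi^{(i)}}(w)-\psi_{\xi^{(i)}}(w)^2\in[-3,1].
$$
We have $2a\psi-\psi^2\le\sigma(a)$ for all real $a$ and $\psi\ge0$. Conditioning on $\xi^{(i)}$ therefore gives $\mathbb EF_i(w)\le\mathcal I(\xi)$.

Let $(e_{il})_l$ be an orthonormal basis of $\mathrm{span}(\xi^{(i)})$. It has at most $P$ elements. Maurer's inequality applies with $\Phi_i(w)_l=36\langle e_{il},w\rangle$. After symmetrization we obtain
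$$
\mathbb E\sup_w\frac1n\sum_i\big(F_i(w)-\mathbb EF_i(w)\big)\le\frac{72\sqrt2}n\,\mathbb E\Big\|\sum_{i,l}\epsilon_{il}e_{il}\Big\|\le102\sqrt{\frac Pn}.
$$
Changing one example changes the supremum by at most $4/n$. McDiarmid's inequality completes the proof. ∎

## C General properties of the first phase

For a fixed nonzero component, write $Q(w)=S(\hat w)$.

**Lemma C.1.** *For every $\iota>0$ there are $\varrho,\eta_0>0$ with the following property. If $\eta\le\eta_0$ and the epochs $t,\dots,t'-1$ start at $\varrho$-small points, then*
$$
Q(w_{t'})\ge Q(w_t)-\iota .
$$

*Proof.* For nonzero $w\in V$, let $\mathcal L(w)$ be the subspace of $V$ orthogonal to every training patch $z\in V$ with $\langle w,z\rangle=0$. It contains $w$. Put
$$
M_w=\Pi_{\mathcal L(w)}\Big(\frac1n\sum_iM_i(w)\Big)\Pi_{\mathcal L(w)} .
$$
Only finitely many such matrices occur. Let $\mathcal E$ be the finite set of their eigenvalues.

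Suppose the lemma fails. Then there is a sequence of trajectories with $\varrho,\eta\to0$, along each of which $Q$ falls by more than $\iota$. As $Q$ is bounded, we may assume that the starting values converge to some $a_0$. Choose
$$
a\in(a_0-2\iota/3,\ a_0-\iota/3)\setminus\mathcal E .
$$

Restart each trajectory at the last epoch of its fall at which $Q\ge a$. Rescale it to have unit norm there, and interpolate linearly in the time $\tau$. By (A.1), the speed is $O(\|w\|)$. The rest of the fall therefore lasts at least a fixed time $\tau^*>0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,\tau^*]$ to a nonvanishing Lipschitz curve $w(\tau)$ with
$$
Q(w(0))=a,\qquad Q(w(\tau))\le a. \tag{C.1}
$$

A Lipschitz function has derivative zero at almost every point of its zero set. Applying this to $\langle w(\tau),z\rangle$ for each patch $z$ shows that $\dot w\in\mathcal L(w)$ for almost every $\tau$.

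Fix such a $\tau$, write $w=w(\tau)$, and take $v\in\mathcal L(w)$. If $w'$ is close to $w$, then $Z_i(w')$ and $Z_i(w)$ differ only in patches orthogonal to both $v$ and $w$. Consequently
$$
v^\top M_i(w')w=v^\top M_i(w)w .
$$
Sum (A.1) over a short interval $[\tau,\tau+\tau']$ and pass to the limit. This gives
$$
\langle v,w(\tau+\tau')-w\rangle=\tau'\,v^\top M_ww+O(\tau'^2).
$$
Hence $\dot w=M_ww$.

The function $S$ is locally Lipschitz and equals the quadratic form of $M_w$ near $w$ within $\mathcal L(w)$. It follows that, for almost every $\tau$,
$$
\frac d{d\tau}Q(w)=\frac{2\,\|M_ww-Q(w)w\|^2}{\|w\|^2}\ge0 .
$$
By (C.1), $Q$ is constant along the curve. Then $M_ww=aw$, which contradicts $a\notin\mathcal E$. ∎

*Proof of Proposition 4.3.* Choose $\varrho$ and $\eta_0$ so that, for every component, Lemma C.1 holds with $\iota/2$ and the term $O(\varrho+\eta)$ in (A.2) is at most $\iota/2$ in absolute value.

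Suppose that epochs $0,\dots,t-1$ start at $\varrho$-small points. The growth bounds in (4.2) then follow by summing (A.2). The statements about zero components and one-dimensional $V$ follow from (A.1) and (A.2).

By Lemma A.1,
$$
\|\theta_t-\theta_0\|\le C\sum_{s<t}\eta\|W_s\|^2 .
$$
We bound the contribution of each component, splitting time at the first epoch at which its score reaches $a^*/2$.

- Before that epoch, it grows at a rate of at most $a^*/2+\iota\le a^*-\iota$. Its contribution is $O(\sigma_0^2e^{2(a^*-\iota)\tau_t})$. This is $O(\|W_t\|^2)$, by the lower growth bound for a component attaining $a^*$.
- From that epoch on, Lemma C.1 shows that it grows at a rate of at least $a^*/2-\iota\ge a^*/4$. Summing a geometric series again gives $O(\|W_t\|^2)$.

Thus $\|\theta_t-\theta_0\|\le C\|W_t\|^2$, with $C$ independent of $R$ and $\sigma_0$. Choose $R_0$ with $(1+C)R_0^2\le\varrho$. If $t<T$, then epoch $t$ also starts at a $\varrho$-small point, which closes the induction.

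Since $a^*-\iota>0$, the time $T$ is finite. One epoch multiplies norms by $1+O(\eta)$, so $\|W_T\|\le2R$. ∎

## D Analysis with per-example regularization

From here on, constants may also depend on $R$ and $\varepsilon$, and $o(1)$ refers to $\sigma_0\to0$.

### D.1 Proof of Theorem 3.2

Write $I=\mathcal I(\xi)$. Apply Proposition 4.2 to each of the $K$ values of $u_r$. Select one good filter as in Condition 3.1, or one of each sign for the second claim. By (4.1), its initial score on an example lies in $[1-(1+B)^2,\,1]$, so Hoeffding's inequality applies. With probability at least $1-\delta$,
$$
\bar a_r^{U^\perp}\le I+\gamma/8\quad\text{for all } r,\qquad a_r^U\ge I+7\gamma/8\quad\text{for the selected } r .
$$

Use Proposition 4.3 with $\iota=\gamma/8$, and put $b_t=\sigma_0e^{(I+3\gamma/4)\tau_t}$. For $t\le T$ and each selected $r$,
$$
\|w_{r,t}^U\|\ge b_t/C,\qquad\|W_t^{U^\perp}\|\le Ce^{-\gamma\tau_t/2}\,b_t , \tag{D.1}
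$$
where $C$ depends only on $\bar W$. This gives the first inequality of the theorem.

All growth rates are at most $9/8$, and $\|W_T\|\ge R$. Hence $e^{-\tau_T}=O(\sigma_0^{8/9})$. Since $b_T=O(1)$, we obtain $\|W_T^{U^\perp}\|=O(\sigma_0^{4\gamma/9})$, which proves the first claim.

For the second claim, fix an input with signal $j\mu$ and background norm at most $\sigma_0^{-\gamma/4}$. By (D.1), its background activations sum to
$$
O(\sigma_0^{8\gamma/9-\gamma/2}\,b_T^2)=o(b_T^2).
$$
Its signal activations are at most $4R^2\|\mu\|^2$. The mean value theorem and $H(\theta,0)=0$ give
$$
f=\sum_{r,p}\tilde c_{rp}A_{rp},\qquad|\tilde c_{rp}-c_r|\le C'R^2+o(1),
$$
with $C'$ independent of $R$. Decrease $R_0$ so that $\tilde c_{rp}/c_r\ge1/2$ whenever $c_r\ne0$.

Only filters of sign $j$ respond to $j\mu$. Such a filter has empirical score $2v_rm_j-v_r^2\pi_j$, where
$$
\pi_j=\frac1n\,\#\{i:y_i^*=j\},\qquad m_j=\frac1n\sum_{i:\,y_i^*=j}jy_i .
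$$
The selected filter of sign $j$ has $v_r>0$ and a positive empirical score, so $m_j>0$.

Filters of sign $j$ with $jc_r\le0$ therefore have score at most $0$. Their signal activations are $O(\sigma_0^2e^{\gamma\tau_T/4})=o(b_T^2)$. Filters with $jc_r>0$ make nonnegative signal contributions to $jf$, and the selected one contributes $\Omega(b_T^2)$. Hence $jf>0$ for small $\sigma_0$. ∎

### D.2 Proof of Theorem 3.5

Let $\iota=\Delta/10^4$ and $L=\log(1/\sigma_0)$. By Proposition 4.2 and Hoeffding's inequality, with probability at least $1-\delta$,
$$
\bar a_r^{U^\perp}\le\tfrac12-\Delta+\iota\quad\text{for all }r,\qquad|\pi_{\pm1}-\tfrac12|\le\iota .
$$

A filter of sign $j$ has signal score $\pi_j(1-(v_r-1)^2)$. Call it *matched* if $|v_r-1|\le1/2$, and put
$$
\Gamma_j=\sum_{r\text{ matched},\ j_r=j}|c_r|\,\langle w_r,\mu\rangle^2 .
$$
Let $W^{\rm res}$ collect all background components and the signal components of unmatched filters.

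**Stage 1.** The scores satisfy three bounds:

- All scores are at most $\frac12+\iota$.
- The two filters in the hypothesis are matched and have signal scores at least $\frac12-2\iota$.
- Components of $W^{\rm res}$ have scores at most $\max\{\frac38,\frac12-\Delta\}+\iota\le\frac12-\frac\Delta4+\iota$.

Proposition 4.3 with $R=R_0$ gives
$$
2(1-4\iota)L-O(1)\le\tau_T\le2(1+7\iota)L+O(1).
$$
Substituting these bounds into (4.2), at time $T$ we have
$$
\|W^{\rm res}\|=O(\sigma_0^{\Delta/2-11\iota}),\qquad\Gamma_{\pm1}=\Omega(\sigma_0^{20\iota}). \tag{D.2}
$$

**Stage 2.** Define
$$
\omega_i=-\ell'(y_if(x_i)),\qquad\chi_i=1+\lambda\,\omega_i(1-\omega_i)\|\nabla_Wf(x_i)\|^2 .
$$
Differentiating $\tilde\ell_i=\ell+\frac\lambda2\omega_i^2\|\nabla_Wf\|^2$ gives the exact update of a component $w=w_r^V$:
$$
w\leftarrow w+\frac\eta{4\lambda n}\sum_{i\in\mathcal B}\tilde M_iw,\qquad\tilde M_i=4\big(\chi_i\omega_iu_ry_iZ_i-\omega_i^2u_r^2Z_i^2\big).
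$$
Completing the square shows that
$$
w^\top\tilde M_iw\le\chi_i^2\|w\|^2. \tag{D.3}
$$

Consider the steps during which $\|W^{\rm res}\|\le\sigma_0^{\Delta/4}$ and the matched filters keep their signs. A training example of class $j$ has margin $\Gamma_j+o(1)$. Since $v_r\le3/2$ for matched filters,
$$
\lambda\|\nabla_Wf(x_i)\|^2=2\sum_{r\text{ matched},\ j_r=j}v_r|c_r|\langle w_r,\mu\rangle^2+o(1)\le3\Gamma_j+o(1).
$$
At margin $z\ge0$, we have $z\,\omega(1-\omega)=z/(2+2\cosh z)\le1/4$. Therefore
$$
1\le\chi_i\le\tfrac74+o(1),\qquad\omega_i\le\tfrac12+o(1).
$$
In particular, the matrices $\tilde M_i$ are uniformly bounded. By (D.3), for small $\eta$ every component grows at a rate of at most $4$ in the time $\tau$.

Now take the signal component of a matched filter of sign $j$. Examples of class $-j$ do not move it. For an example of class $j$, the matrix $\tilde M_i$ acts on it as the scalar
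$$
4(\chi_i\omega_iv_r-\omega_i^2v_r^2)\ge4\omega_iv_r(1-\omega_iv_r)\ge\omega_i .
$$
Hence its sign is preserved and $\Gamma_j$ never decreases. Since $\pi_j\ge\frac12-\iota$, as long as $\Gamma_j$ stays below a fixed level $\Gamma$, each epoch increases $\log\Gamma_j$ by at least
$$
\frac{0.9}{1+e^{\Gamma}}\cdot\frac\eta{4\lambda}.
$$

For $\Gamma=1$ this rate exceeds $1/5$. By (D.2), both $\Gamma_j$ reach $1$ within an additional time $100\iota L+O(1)$. They reach $1+\log(1/\varepsilon)$ after a further time $O(1)$. Throughout this period,
$$
\|W^{\rm res}\|=O(\sigma_0^{\Delta/2-411\iota})\le\sigma_0^{\Delta/3},
$$
so the assumption on $W^{\rm res}$ never fails.

At the end, take an input of class $j$ with background norm at most $\sigma_0^{-\Delta/4}$. Its margin is at least
$$
\Gamma_j-O(\sigma_0^{2\Delta/3-\Delta/2})\ge\log(1/\varepsilon),
$$
so its loss is at most $\varepsilon$. The total time is at most $(2+114\iota)L+O(1)\le9L/4$, which corresponds to $t\le9\lambda L/\eta$. ∎

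## E Proofs of the negative results

### E.1 Proof of Theorem 3.6

**Two constants.** Summing over $\epsilon\in\{\pm1\}^q$, define
$$
A_q=\frac12\sum_\epsilon\sigma\Big(\sum_a\epsilon_a\Big),\qquad D_q=\frac12\sum_\epsilon\Big(\prod_a\epsilon_a\Big)\sigma\Big(\sum_a\epsilon_a\Big).
$$
Let $\mathsf D\varphi(z)=\varphi(z+1)-\varphi(z-1)$, so that $2D_q=\mathsf D^q\sigma(0)$. On even integers, $\mathsf D^3\sigma$ takes the values $1,6,1$ at $-2,0,2$ and vanishes elsewhere. Writing $q=2l+3$, we get
$$
|D_q|=3\binom{2l}l-\binom{2l}{l-1}\in(0,2^q).
$$
Set $u=\alpha|D_q|/4^q$ and $\gamma=\alpha^2D_q^2/4^{q+2}$.

**The distribution.** Choose $\beta$ with $(1-2\beta)^2/2=\gamma$, and take $\|\mu\|^2=1-2\beta$. Identify $U^\perp$ with $\mathbb R^N$, with standard basis $(e_a)$. For $l\in[k]$, let $z_l$ consist of the patches
$$
\sum_{a\in J}\epsilon_ae_a,\qquad J\in\mathcal M_l,\quad\epsilon\in\{\pm1\}^J,\quad\prod_{a\in J}\epsilon_a=1 .
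$$
The background is $\sqrt u\,z_l$, where $l$ is uniform and independent of $(y,y^*)$. Thus $\mathcal I(\xi)=0$. By (3.1), every filter with $j_rc_r>0$ is $\gamma$-good.

The outer products of the patches belonging to one set $J$ sum to $2^{q-1}$ times the identity on those coordinates. The sets in $\mathcal M_l$ are disjoint, so $\|h_{z_l}(w)\|\le2^{q-1}$ for unit $w$.

For a message $b$, let $w_b=\mathsf E(b)/\sqrt N$. The decoding identity gives
$$
g_{z_l}(w_b)=\frac{\lceil\alpha N\rceil}N\,(A_q+b_lD_q).
$$

**Encoding the labels.** Let $l_i$ be the index drawn by example $i$. Since $n\le k/10$, Markov's inequality shows that, with probability at least $4/5$, at least half of the examples have an index that occurs only once. For large $n_0$, with probability at least $9/10$ we also have
$$
\Big|\frac1n\sum_iy_i\Big|\le\frac{|D_q|}{4A_q}.
$$
Choose $b_l$ to be the sign of $D_q\sum_{i:\,l_i=l}y_i$, breaking ties arbitrarily. On these two events,
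$$
\frac1n\sum_iy_i\,g_{z_{l_i}}(w_b)\ge\frac{\alpha|D_q|}4 .
$$
For a filter with $u_r=1$, the empirical background score at $w_b$ is therefore at least
$$
\frac{u\alpha|D_q|}2-u^24^{q-1}=4\gamma .
$$

**The dynamics.** The background score is Lipschitz on the sphere, with a constant independent of the sample. Take the width large enough that, with probability at least $9/10$, good filters of both signs exist and the initial background directions of the filters with $u_r=1$ form a sufficiently fine net. Then some $a_r^{U^\perp}\ge3\gamma$.

There are only four possible signal scores, each an average of bounded variables with mean at most $\gamma$. For large $n_0$, all four are at most $2\gamma$ with probability at least $9/10$.

All these events hold together with probability at least $1/2$. Proposition 4.3 with $\iota=\gamma/8$ then gives
$$
\|W_T^U\|=O(e^{-3\gamma\tau_T/4}),\qquad e^{-\tau_T}=O(\sigma_0^{8/9}).
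$$
Hence $\|W_T^U\|\le\sigma_0^{\gamma/3}$ for small $\sigma_0$. ∎

### E.2 Proof of Proposition 4.4

Consider a nonzero coordinate $a$ of filter $r$ along $\hat\mu$ or $\hat\nu$, and let $j$ be its sign. It responds to exactly one patch $z$, namely $j\mu$ or $j\nu$. Let $\pi$ be the fraction of examples containing $z$, and put $\kappa=jc_r\pi\|z\|^2$.

We have $\partial L_S/\partial a=-X_a\,a$, where $X_a=\kappa+O(\|W\|^2)$. Moreover, $\partial X_{a'}/\partial a=O(|a|)$ for every such coordinate $a'$. The penalty equals $\frac\lambda2\sum_{a'}X_{a'}^2a'^2$. One gradient step therefore multiplies $a$ by
$$
1+\eta\big(\kappa-\lambda\kappa^2+O(\|W\|^2)\big).
$$

As $n\to\infty$, the value $\kappa$ converges in probability to $\pm\kappa_\mu$ or $\pm\kappa_\nu$, where
$$
\kappa_\mu=c\|\mu\|^2/2,\qquad\kappa_\nu=c\rho\|\nu\|^2/2 .
$$
By assumption, some coordinate has limit $+\kappa_\nu$. Since $2\lambda\kappa_\mu\ne1$, we can choose $\|\nu\|$ so that
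$$
\kappa_\nu-\lambda\kappa_\nu^2>\max\{0,\ \kappa_\mu-\lambda\kappa_\mu^2\}.
$$
For $\lambda>0$ take $\kappa_\nu=1/(2\lambda)$, and for $\lambda=0$ take any $\kappa_\nu>\kappa_\mu$.

With probability tending to one, and for small $R$ and $\eta$, this coordinate grows at a positive rate that exceeds the rate of every signal coordinate by a fixed amount, up to time $T$. Since $\eta T\to\infty$ as $\sigma_0\to0$ and $\|W_T\|\le2R$, it follows that $\|W_T^U\|\to0$. ∎
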